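# LOWER BOUNDS FOR THE NUMBER OF MINIMUM LEVELS OF NORMAL QUARTIC POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quartic polynomial is called normal if its leading form is positive definite. Its minimum levels are the values it takes at local minimizers. Global descent algorithms terminate because these levels are finite in number. We show that for every $n$ there is a normal quartic polynomial in $n$ variables, with only nondegenerate critical points, which has at least $\lambda^{n-1}/n$ minimum levels. Here $\lambda=2.5213\ldots$ is the real root of $\lambda(\lambda-1)(\lambda-2)=2$. The classical upper bound for such polynomials is $(3^n+1)/2$. Our examples come from signed sums of square roots of the moments of a discrete measure. It follows that global descent with exact line search can take at least $\lambda^{n-1}/n-1$ steps if the directions are chosen unfavorably. We also consider an idealized method which chooses each direction by maximizing the discriminant and performs exact local minimization after each line search. We show that it can take $2^n-1$ steps.

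**Key words.** global optimization, normal quartic polynomial, local minimizer, lower bound

**AMS subject classifications.** 90C26, 90C30, 14P05

## 1. Introduction

The number of local minimizers of a polynomial is a basic measure of its nonconvexity. A cubic polynomial has at most one isolated local minimizer [7]. The quartic polynomial $\sum_{i=1}^n(x_i^2-1)^2$ has $2^n$. Thus four is the first degree for which one may ask how fast this number grows with the dimension.

In [7], Qi and Teo introduced normal polynomials. They also conjectured that a quartic polynomial in $n$ variables has at most $2^n$ isolated local minimizers. In [6], Qi proved that a normal quartic polynomial cannot have two local maximizers.

In [8], Qi, Wan, and Yang designed algorithms which move from a local minimizer of a normal quartic polynomial to a lower one along a *global descent direction*, that is, along a line containing a point with a smaller function value. Their convergence proofs rest on the finiteness of the set of minimum levels [8, Proposition 1]. They gave no estimate for the size of this set. To find a global descent direction, they suggested maximizing a discriminant over the unit sphere [8, (14)].

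For $n=2$, Durfee et al. [4] showed that a quartic polynomial with isolated critical points has at most five local extrema. A quartic polynomial in two variables with five isolated local minimizers was given in [5], so the conjecture of [7] fails. Sums of copies of that example in separate variables have $5^{n/2}\approx2.236^n$ local minimizers for even $n$. We know of no larger base in the literature. Polynomials of large degree in a fixed number of variables were studied in [1, 3, 9], and random polynomials in [2].

This leaves two questions. How many minimum levels can a normal quartic polynomial have? How many of them can a global descent algorithm visit? Our main result, Theorem 7, gives at least $\lambda^{n-1}/n$ minimum levels, where $\lambda=2.5213\ldots$ is the real root of

$$\lambda(\lambda-1)(\lambda-2)=2. \tag{1}$$

We minimize a linear function over an intersection of $k$ quadrics in $\Re^{k+m}$ which consists of $2^k$ graphs over $\Re^m$. On each graph the objective is a signed sum of $k$ square roots. Wherever a plus sign is followed by a minus sign, the two terms can balance and hold one coordinate away from zero. We may choose which of these places to use and, independently, which coordinates to hold. These two choices account for the gain over $2^n$. The use of powers of a small parameter to isolate a few dominant terms is borrowed from Viro's patchworking [10], which Shustin [9] adapted to critical points. We need no theorem from that theory.

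The rest of the paper proceeds as follows. In section 2, we reduce the problem to one on signed sums of square roots. In section 3, we construct such sums and locate local minimizers of them. We count these minimizers and prove the main theorem in section 4. In section 5, we give two lower bounds for global descent algorithms. Section 6 contains some final remarks.

## 2. Minimum levels and traps

As in [8], we write the fourth degree part of a quartic polynomial $f:\Re^n\to\Re$ as $Ax^4$. We call $f$ *normal* if $Ax^4>0$ for all $x\ne0$. A *minimum level* of $f$ is the value of $f$ at a local minimizer. A critical point is *nondegenerate* if the Hessian is nonsingular there.

Denote by $\mu(n)$ the largest number of minimum levels of a normal quartic polynomial in $n$ variables whose real critical points are all nondegenerate. For a normal $f$, there is an $\alpha>0$ such that

$$x^T\nabla f(x)\ge\alpha\|x\|^4\quad\text{whenever }\|x\|\text{ is large}. \tag{2}$$

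The following upper bound is standard; compare [4].

**PROPOSITION 1.** *We have $\mu(n)\le(3^n+1)/2$.*

*Proof.* A nondegenerate critical point is an isolated complex solution of $n$ cubic equations. By the Bézout theorem there are at most $3^n$ of them. By (2), the map $\nabla f$ has degree one, so the signs of the Hessian determinants at the critical points add up to $1$. Each local minimizer has sign $+1$. ∎

Let $g$ be a continuous function on a Euclidean space. We call a nonempty compact set $B$ a *trap* of $g$ if

$$\min_B g<\min_{\partial B}g.$$

A trap contains a local minimizer of $g$ in its interior. It remains a trap under any perturbation of $g$ which is uniformly small enough on $B$. The next proposition shows that it suffices to count traps.

**PROPOSITION 2.** *If a normal quartic polynomial $f:\Re^n\to\Re$ has $N$ pairwise disjoint traps, then $\mu(n)\ge N$.*

*Proof.* By Sard's theorem, $\nabla f$ has a regular value $v_0$ as close to $0$ as we wish. By (2), $\nabla f$ is proper. Hence, for $v$ in a small ball around $v_0$, the critical points of

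$$f_v(x):=f(x)-v^Tx$$

are finitely many distinct nondegenerate points $x^{(1)}(v),\dots,x^{(r)}(v)$, which depend smoothly on $v$.

The critical value $f_v(x^{(i)}(v))$ has gradient $-x^{(i)}(v)$ with respect to $v$. So the difference of two critical values has a nonzero gradient and vanishes only on a set of measure zero. Choose $v$ outside these sets, and small enough that the $N$ traps are traps of $f_v$. Then $f_v$ is normal and has at least $N$ minimum levels. ∎

Let $q_1,\dots,q_k$ be quadratic polynomials which are positive on $\Re^m$. For $s\in\{-1,1\}^k$, define

$$g_s(y):=\sum_{i=1}^k s_i\sqrt{q_i(y)}. \tag{3}$$

A quadratic penalty collects the traps of all these functions in one polynomial.

**PROPOSITION 3.** *Suppose that for each $s$ we are given a finite family of pairwise disjoint traps of $g_s$, and that the sizes of these families add up to $N$. If $\epsilon>0$ is small enough and then $K$ is large enough, the polynomial*

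$$f(x,y)=K\sum_{i=1}^k\bigl(x_i^2-q_i(y)\bigr)^2+\sum_{i=1}^kx_i+\epsilon\sum_{j=1}^my_j^4 \tag{4}$$

*is normal and has $N$ pairwise disjoint traps in $\Re^{k+m}$.*

*Proof.* The fourth degree part of $f$ is nonnegative. If it vanishes at $(x,y)$, then the last sum gives $y=0$, and the first sum then gives $x=0$. Thus $f$ is normal.

Fix $\epsilon$ so that each given trap of each $g_s$ is a trap of $\tilde g_s:=g_s+\epsilon\sum_jy_j^4$. Choose $\rho>0$ such that $\sqrt{q_i}>\rho$ on all the given traps, for all $i$. For a given trap $B$ of $g_s$, put $u_i=x_i-s_i\sqrt{q_i(y)}$ and

$$\hat B:=\{(x,y):y\in B,\ |u_i|\le\rho\text{ for }i=1,\dots,k\}.$$

On $\hat B$ the sign of $x_i$ is $s_i$. So these $N$ sets are pairwise disjoint.

The change of variables $(x,y)\mapsto(u,y)$ is a homeomorphism. Hence a boundary point of $\hat B$ has $y\in\partial B$, or $|u_i|=\rho$ for some $i$. On $\hat B$,

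$$|x_i^2-q_i(y)|=|u_i|\,\bigl|u_i+2s_i\sqrt{q_i(y)}\bigr|\ge\rho|u_i|,$$

and therefore

$$f(x,y)\ge\tilde g_s(y)+\sum_{i=1}^k(K\rho^2u_i^2+u_i),$$

with equality when $u=0$. Each summand is at least $-1/(4K\rho^2)$, and it is at least $K\rho^4-\rho$ if $|u_i|=\rho$. For large $K$ it follows that

$$\min_{\partial\hat B}f>\min_B\tilde g_s\ge\min_{\hat B}f.\qquad∎$$

## 3. Signed sums of square roots of moments

Throughout this section, $k,m\ge1$ are fixed and $0<\tau<1$. Let

$$h_j:=3^{m-j},\qquad j=0,\dots,m.$$

With the convention $y_0=1$, define

$$q_i(y):=\sum_{j=0}^m\tau^{2ih_j}y_j^2,\qquad i=1,\dots,k. \tag{5}$$

Thus $q_i(y)$ is the $i$th moment of the measure with mass $y_j^2$ at the point $\tau^{2h_j}$. It is positive on $\Re^m$. The function (3) satisfies

$$\frac{\partial g_s}{\partial y_j}(y)=y_j\Lambda_j(y),\qquad\Lambda_j(y):=\sum_{i=1}^k\frac{s_i\tau^{2ih_j}}{\sqrt{q_i(y)}}. \tag{6}$$

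As an example, take $k=3$, $m=1$, and $s=(1,-1,1)$. Then

$$g_s(y)=\sqrt{\tau^6+\tau^2y^2}-\sqrt{\tau^{12}+\tau^4y^2}+\sqrt{\tau^{18}+\tau^6y^2}.$$

As $\tau\to0$, we have $g_s(\tau^3w)=\tau^3+\tau^5(w^2/2-|w|+o(1))$. So the first two terms create local minimizers near $\pm\tau^3$. The third term dominates the second derivative at $0$ and makes $0$ a local minimizer too. We now show that these two effects can be combined in many variables.

Let $s\in\{-1,1\}^k$ with $s_k=1$. A *pattern* for $s$ consists of an integer $p\ge0$, signs $\sigma_1,\dots,\sigma_p\in\{-1,1\}$, and indices

$$1\le j_1<\dots<j_p\le m,\qquad1\le i_1<\dots<i_p\le k-1,$$

such that

$$s_{i_l}=1,\qquad s_{i_l+1}=-1,\qquad l=1,\dots,p. \tag{7}$$

We call $j_1,\dots,j_p$ *active*, and the other indices in $\{1,\dots,m\}$ *inactive*. Put

$$i_0=j_0=0,\qquad i_{p+1}=k,\qquad j_{p+1}=m+1.$$

For $l=0,\dots,p$, the $l$th *block* is the nonempty set $\{i:i_l<i\le i_{l+1}\}$.

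Fix a pattern. For $l=0,\dots,p$, write $\eta_l=h_{j_l}$. Then $\eta_{l-1}\ge3\eta_l$ for $l\ge1$. Define $\nu_0=0$ and

$$\nu_l:=\nu_{l-1}+i_l(\eta_{l-1}-\eta_l)+\eta_l,\qquad l=1,\dots,p. \tag{8}$$

Let $C$ be the set of all $y\in\Re^m$ whose inactive coordinates are zero and whose active coordinates have the form

$$y_{j_l}=\sigma_l\tau^{\nu_l}w_l,\qquad2^{-l}\le w_l\le2^l. \tag{9}$$

We also put $w_0=1$. Below, $o(1)$ denotes a quantity which tends to zero as $\tau\to0$, uniformly for $w_1,\dots,w_p$ in these ranges.

The next proposition shows that on $C$ each moment is dominated by a single term.

**PROPOSITION 4.** *For $i$ in the $l$th block, let $\xi_i:=\nu_l+i\eta_l$. Then on $C$,*

$$\sqrt{q_i(y)}=\tau^{\xi_i}(w_l+o(1)). \tag{10}$$

*The differences $\delta_i:=\xi_{i+1}-\xi_i$, $1\le i\le k-1$, have the following properties.*

(i) *If $1\le l\le p+1$ and $i<i_l$, then $\delta_i\ge\eta_{l-1}$.*

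(ii) *If $1\le l\le p$, then $\delta_{i_l}=2\eta_l$.*

(iii) *If $1\le l\le p$ and $i>i_l$, then $\delta_i\le\eta_l$.*

*Proof.* Let $L_r(i):=\nu_r+i\eta_r$. On $C$ we have

$$q_i(y)=\sum_{r=0}^p\tau^{2L_r(i)}w_r^2.$$

By (8),

$$L_r(i)-L_{r-1}(i)=(i_r-i)(\eta_{r-1}-\eta_r)+\eta_r. \tag{11}$$

This is positive for $i\le i_r$. For $i\ge i_r+1$ it is at most $2\eta_r-\eta_{r-1}<0$. So for $i$ in the $l$th block, $L_r(i)$ strictly decreases as $r$ goes from $0$ to $l$, and strictly increases afterwards. This proves (10).

If $i$ and $i+1$ both lie in the $r$th block, then $\delta_i=\eta_r$. Otherwise $i=i_r$ for some $r\in\{1,\dots,p\}$, and (11) gives

$$\delta_{i_r}=L_r(i_r+1)-L_{r-1}(i_r)=2\eta_r.$$

This proves (ii). If $i<i_l$, then $\delta_i$ is $\eta_r$ or $2\eta_r$ with $r\le l-1$, which gives (i). If $i>i_l$, then $\delta_i$ is $\eta_r$ with $r\ge l$, or $2\eta_r$ with $r>l$. Since $\eta_r\le\eta_l/3$ for $r>l$, this gives (iii). ∎

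We can now find the leading terms of the factors $\Lambda_j$ in (6).

**PROPOSITION 5.** *For each $j\in\{1,\dots,m\}$ there is an integer $E_j$, independent of $\tau$ and $y$, such that the following statements hold on $C$.*

(i) *If $j=j_l$ is active, then*

$$\Lambda_j(y)=\tau^{E_j}\left(\frac1{w_{l-1}}-\frac1{w_l}+o(1)\right).$$

(ii) *If $j_{l-1}<j<j_l$, where $1\le l\le p+1$, then*

$$\Lambda_j(y)=\tau^{E_j}\left(\frac1{w_{l-1}}+o(1)\right).$$

*Proof.* Put $e_i:=2ih_j-\xi_i$. By (10), for $i$ in the $r$th block the $i$th term of $\Lambda_j$ is

$$s_i\tau^{e_i}\left(\frac1{w_r}+o(1)\right).$$

We take $E_j=\min_ie_i$. To see where this minimum is attained, we use

$$e_{i+1}-e_i=2h_j-\delta_i. \tag{12}$$

(i) Here $h_j=\eta_l$. By Proposition 4, the difference (12) is at most $2\eta_l-\eta_{l-1}<0$ for $i<i_l$. It is zero for $i=i_l$, and at least $\eta_l>0$ for $i>i_l$. So the minimum is attained exactly at $i_l$ and $i_l+1$. These indices lie in blocks $l-1$ and $l$, respectively. Their signs are given by (7), and the formula follows.

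(ii) Here $\eta_{l-1}\ge3h_j$, so (12) is negative for $i<i_l$. If $l\le p$ and $i\ge i_l$, then $\delta_i\le2\eta_l<2h_j$, so (12) is positive. If $l=p+1$, then $i_l=k$ is the last index. In both cases the minimum is attained only at $i_l$. This index lies in block $l-1$, and $s_{i_l}=1$. ∎

For $k\ge1$ and $m\ge0$, denote

$$N(k,m):=\sum_{0\le p\le\min\{m,(k-1)/2\}}\binom mp\binom{k-1-p}{p}2^{k-1-p}. \tag{13}$$

**THEOREM 6 (one trap for each pattern).** *Let $\tau$ be small enough. Then each pattern for $s$ gives a trap of $g_s$, and different patterns for the same $s$ give disjoint traps. The total number of these traps, over all $s$ with $s_k=1$, is $N(k,m)$.*

*Proof.* Fix $s$ and a pattern. For $l=1,\dots,p$ we have $2^{1-l}\le w_{l-1}\le2^{l-1}$. So $1/w_{l-1}-1/w_l$ is at least $2^{-l}$ when $w_l=2^l$, and at most $-2^{l-1}$ when $w_l=2^{-l}$. By Proposition 5, the following hold on $C$ for small $\tau$:

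(a) $\Lambda_{j_l}>0$ where $|y_{j_l}|$ takes its largest value;

(b) $\Lambda_{j_l}<0$ where $|y_{j_l}|$ takes its smallest value;

(c) $\Lambda_j>0$ for every inactive $j$.

Fix such a $\tau$. Let $B$ be the box given by (9) and by $|y_j|\le\theta$ for inactive $j$. By continuity and compactness, (a)–(c) hold on $B$ if $\theta>0$ is small enough.

By (6), the outward normal derivative of $g_s$ is then positive on every facet of $B$. From any boundary point we can therefore move along one coordinate, stay in $B$, and decrease $g_s$. So $B$ is a trap.

Now take two different patterns for the same $s$. If some index is active in only one of them, their boxes are disjoint for small $\theta$. If they have the same active indices and differ in some $\sigma_l$, their boxes are disjoint by (9). In the remaining case, let $l$ be the first position at which the indices $i_l$ differ. By (8), the two values of $\nu_l$ differ. So the two ranges of $|y_{j_l}|$ are disjoint for small $\tau$. There are only finitely many patterns. Hence we may choose one $\tau$, and then one $\theta$, for all of them.

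It remains to count. For a given $p$, there are $\binom mp2^p$ choices of the $j_l$ and $\sigma_l$. By (7) and $s_k=1$, the pairs $\{i_l,i_l+1\}$ are disjoint subsets of $\{1,\dots,k-1\}$. There are $\binom{k-1-p}{p}$ ways to place them. The remaining $k-1-2p$ entries of $s$ are free. Multiplying these numbers and summing over $p$ gives (13). ∎

## 4. The number of minimum levels

We now state the main result.

**THEOREM 7 (lower bound for minimum levels).** *Let $\lambda$ be the real root of* (1). *Then $\mu(k+m)\ge N(k,m)$ for all $k\ge1$ and $m\ge0$, and*

$$\mu(n)\ge\frac{\lambda^{n-1}}{n}\qquad\text{for all }n\ge1.$$

*Proof.* For $m\ge1$, the first assertion follows from Theorem 6 and Propositions 3 and 2. For $m=0$ we have $N(k,0)=2^{k-1}$, and we apply Proposition 2 to $\sum_i(x_i^2-1)^2$.

Let $a_n:=\sum_{k=1}^nN(k,n-k)$. For fixed $p$,

$$\sum_{m\ge p}\binom mpz^m=\frac{z^p}{(1-z)^{p+1}},\qquad\sum_{k\ge2p+1}\binom{k-1-p}{p}2^{k-1-p}z^k=\frac{2^pz^{2p+1}}{(1-2z)^{p+1}}.$$

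Multiplying these series and summing over $p$, we obtain

$$\sum_{n\ge1}a_nz^n=\frac{z}{(1-z)(1-2z)-2z^3}=\frac{z(1+z)}{1-2z-z^2-2z^4}.$$

Hence $(a_1,a_2,a_3,a_4)=(1,3,7,17)$ and

$$a_n=2a_{n-1}+a_{n-2}+2a_{n-4},\qquad n\ge5.$$

Multiplying (1) by $\lambda+1$ gives $\lambda^4=2\lambda^3+\lambda^2+2$. So $\lambda^{n-1}$ satisfies the same recurrence. Since $\lambda<2.53$, we have $a_n\ge\lambda^{n-1}$ for $n\le4$. The coefficients of the recurrence are nonnegative, so this inequality holds for all $n$.

Finally, $a_n$ is a sum of $n$ terms, each of which is at most $\mu(n)$. ∎

For example, (13) gives

$$\mu(24)\ge N(19,5)=331{,}685{,}888,$$

while $5^{12}=244{,}140{,}625$ and $2^{24}=16{,}777{,}216$.

**COROLLARY 8.** *The limit of $\mu(n)^{1/n}$ exists, and*

$$2.5213<\lambda\le\lim_{n\to\infty}\mu(n)^{1/n}\le3.$$

*Proof.* Let $f$ and $g$ attain $\mu(n)$ and $\mu(n')$. Then $f(x)+g(x')$ is normal and has at least $\mu(n)\mu(n')$ nondegenerate local minimizers. Small balls around them are disjoint traps. By Proposition 2, $\mu(n+n')\ge\mu(n)\mu(n')$. So the limit exists by Fekete's lemma. The bounds follow from Theorem 7 and Proposition 1. ∎

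The exponents in (5) grow exponentially with $m$. The next corollary shows that every base smaller than $\lambda$ is attained by sparse polynomials with short coefficients.

**COROLLARY 9.** *Let $1<\beta<\lambda$. There is an integer $d$ such that, for every multiple $n$ of $d$, some normal quartic polynomial in $n$ variables has at least $\beta^n$ minimum levels, $O(n)$ terms, and integer coefficients of $O(n)$ bits. The implied constants depend only on $\beta$.*

*Proof.* Choose $d$ with $M:=\mu(d)\ge\beta^d$. Take a normal quartic polynomial in $d$ variables with $M$ traps on which its minimum values are distinct. These properties survive a small perturbation to rational coefficients. Clearing denominators, we get a normal integer polynomial $g$ with minimum levels $c_1<\dots<c_M$, and possibly others. Choose an integer

$$R>1+\frac{c_M-c_1}{\min_i(c_{i+1}-c_i)},$$

and consider $\sum_{b=1}^{n/d}R^bg(x^{(b)})$, where $x^{(b)}\in\Re^d$.

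Every sum $\sum_bR^bc_{i(b)}$ is a minimum level of this polynomial. These $M^{n/d}$ sums are distinct. Indeed, if two choices of indices differ last at position $b$, then the difference at that position exceeds $(c_M-c_1)\sum_{b'<b}R^{b'}$ in absolute value. ∎

## 5. Lower bounds for global descent algorithms

Let $f$ be a normal quartic polynomial. An *exact global descent step* from $x$ chooses a global descent direction $y$ and moves to a global minimizer of $f$ on the line $\{x+ty:t\in\Re\}$. At a critical point this minimizer is given by a formula [8, Theorem 3].

The next theorem shows that exact line search alone does not force any level to be skipped.

**THEOREM 10 (arbitrary directions).** *If a normal quartic polynomial has $M$ minimum levels, then it has a sequence of $M$ local minimizers in which each point after the first is obtained from its predecessor by an exact global descent step. In particular, for every $n$ there is such a sequence in $\Re^n$ with at least $\lambda^{n-1}/n-1$ steps.*

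*Proof.* Choose local minimizers $x^{(1)},\dots,x^{(M)}$ with strictly decreasing values. Then $y=x^{(r+1)}-x^{(r)}$ is a global descent direction at $x^{(r)}$. The polynomial $t\mapsto f(x^{(r)}+ty)$ has degree four and a positive leading coefficient. So it has at most two local minimizers, and its global minimum is attained at one of them. Both $0$ and $1$ are local minimizers, and the value at $1$ is smaller. Hence the step ends at $x^{(r+1)}$. The last assertion follows from Theorem 7. ∎

We next consider the rule for choosing directions suggested in [8, (14)]. At a critical point $x$, write

$$f(x+ty)-f(x)=at^4-bt^3+ct^2,\qquad\Delta(y):=b^2-4ac,$$

where $a=Ay^4$, $b$, and $c$ depend on $y$. A nonzero $y$ is a global descent direction if and only if $\Delta(y)>0$ [8, Theorem 3]. We study the following idealized method, in which every subproblem is solved exactly.

**ALGORITHM 1.**

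*Step 0.* Start at a local minimizer $x$.

*Step 1.* Find $y$ maximizing $\Delta(y)$ subject to $\|y\|_\infty=1$. If $\Delta(y)\le0$, stop.

*Step 2.* Let $\bar x$ be a global minimizer of $f$ on the line $\{x+ty:t\in\Re\}$.

*Step 3.* Replace $x$ by any local minimizer in the connected component of $\{z:f(z)\le f(\bar x)\}$ which contains $\bar x$. Go to Step 1.

Step 3 models local minimization. It takes the place of the Newton iterations in [8], which we do not analyze.

The next proposition describes the choice made in Step 1. For $z\ne x$, denote

$$W(z):=\frac{4A(z-x)^4\,\bigl(f(x)-f(z)\bigr)}{\|z-x\|_\infty^6}.$$

**PROPOSITION 11.** *Let $x$ be a nondegenerate local minimizer of a normal quartic polynomial $f$, and suppose that it is not global. Then the point $\bar x$ in Step 2 is joined to a global maximizer of $W$ by a segment on which $f<f(x)$.*

*Proof.* For $\|y\|_\infty=1$ and $t\ne0$,

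$$W(x+ty)=-4a(at^2-bt+c)=\Delta(y)-(2at-b)^2.$$

So $W$ is bounded above by the optimal value in Step 1, and this value is positive. Let $y$ be optimal. Since $a,c>0$, we have $b^2>\Delta(y)>0$. Hence $t=b/(2a)$ is nonzero and gives a global maximizer of $W$.

The set of $t$ with $f(x+ty)<f(x)$ is the interval defined by $(2at-b)^2<\Delta(y)$. It contains both $b/(2a)$ and the parameter of $\bar x$. ∎

Thus the rule can prefer a small decrease nearby to a large decrease far away. We use this to make it visit $2^n$ local minimizers in order.

**THEOREM 12 (maximal discriminant).** *For every $n\ge2$ there are a normal quartic polynomial in $n$ variables and a starting point from which Algorithm 1 executes Step 2 exactly $2^n-1$ times, however ties are broken.*

*Proof.* For $R,\gamma>0$, let

$$G(x):=\Bigl(x_n^2-2^n-R\sum_{i=1}^{n-1}2^{i-1}x_i\Bigr)^2+\gamma\sum_{i=1}^{n-1}(R^2x_i^2-1)^2.$$

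Its fourth degree part is $Ax^4=x_n^4+\gamma R^4\sum_{i<n}x_i^4$, so it is normal. It has $M=2^n$ zeros, given by

$$Rx_i=\pm1\quad(i<n),\qquad x_n=\pm\Bigl(2^n+\sum_{i<n}2^{i-1}Rx_i\Bigr)^{1/2}.$$

At each zero, the Jacobian of the $n$ squared expressions is triangular with a nonzero diagonal. So the Hessian of $G$ is positive definite there.

The last coordinates of the zeros are distinct and do not depend on $R$ or $\gamma$. Label the zeros $z^{(1)},\dots,z^{(M)}$ so that these coordinates are $\zeta_1>\dots>\zeta_M$. For $i<j$, put $d_{ij}=\zeta_i-\zeta_j$. Fix $R$ such that $2/R\le d_{ij}$ for all $i<j$. Then $\|z^{(j)}-z^{(i)}\|_\infty=d_{ij}$, and

$$\omega_{ij}:=\frac{4A(z^{(j)}-z^{(i)})^4}{d_{ij}^5}\longrightarrow\frac4{d_{ij}}\qquad\text{as }\gamma\to0.$$

Hence we may fix $\gamma$ such that

$$\omega_{i,i+1}>\omega_{ij}\qquad\text{whenever }j>i+1. \tag{14}$$

Choose disjoint closed balls $U_j$, centered at the $z^{(j)}$, on which the Hessian of $G$ is positive definite. Let

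$$f(x):=G(x)+\epsilon x_n.$$

For small $\epsilon>0$, the implicit function theorem and strict convexity show that $f$ has exactly one local minimizer $x^{(j)}$ in $U_j$. It is nondegenerate and minimizes $f$ on $U_j$. Moreover,

$$x^{(j)}=z^{(j)}+O(\epsilon),\qquad f(x^{(j)})=\epsilon\zeta_j+O(\epsilon^2). \tag{15}$$

Since $G$ is normal, the sets $\{z:f(z)\le f(x^{(1)})\}$ are uniformly bounded for small $\epsilon$, and $G=O(\epsilon)$ on them. So they lie within distance $o(1)$ of the zeros of $G$ as $\epsilon\to0$. In particular, $x^{(M)}$ is the global minimizer of $f$.

Suppose that the current point is $x=x^{(i)}$ with $i<M$. By the above, the set $\Omega:=\{z:f(z)<f(x)\}$ is contained in $\bigcup_{j>i}U_j$, and $\Omega\cap U_j$ lies within distance $o(1)$ of $z^{(j)}$. The function $W$ is positive exactly on $\Omega$. Hence (15) gives

$$\max_{U_j}W=\epsilon\,(\omega_{ij}+o(1)),\qquad j>i.$$

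By (14), for small $\epsilon$ every global maximizer of $W$ lies in $U_{i+1}$.

A connected subset of $\Omega$ meets only one of the balls. So Proposition 11 gives $\bar x\in U_{i+1}$, and the component in Step 3 also lies in $U_{i+1}$. The next point is therefore $x^{(i+1)}$.

One small $\epsilon$ serves for all $i$. Starting at $x^{(1)}$, the algorithm visits $x^{(2)},\dots,x^{(M)}$ and then stops. ∎

## 6. Concluding remarks

We have shown that any bound on the number of minimum levels of normal quartic polynomials in $n$ variables must be at least $\lambda^{n-1}/n$, where $\lambda>2.52$. This limits every quantitative form of [8, Proposition 1]. It also limits every iteration bound which is valid for arbitrary global descent directions. Maximizing the discriminant, as in Algorithm 1, still leaves an exponential worst case.

We have not determined the limit in Corollary 8. In particular, we do not know whether it equals $\lambda$, or whether it is smaller than $3$.

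## REFERENCES

[1] E. Brugallé and O. Labs, *Surfaces with many solitary points*, arXiv:0801.4283, 2008.

[2] J.-P. Dedieu and G. Malajovich, *On the number of minima of a random polynomial*, J. Complexity, 24 (2008), pp. 89–108.

[3] A. Demory, *Real critical points of T-polynomials that are sums of squared monomials and topology of T-hypersurfaces*, arXiv:2601.07751, 2026.

[4] A. Durfee, N. Kronenfeld, H. Munson, J. Roy, and I. Westby, *Counting critical points of real polynomials in two variables*, Amer. Math. Monthly, 100 (1993), pp. 255–271.

[5] MathOverflow, *Can a real quartic polynomial in two variables have more than 4 isolated local minima?*, with an example by P. Mueller, 2023. (Cited from memory; not used in the proofs.)

[6] L. Qi, *Extrema of a real polynomial*, J. Global Optim., 30 (2004), pp. 405–433.

[7] L. Qi and K. L. Teo, *Multivariate polynomial minimization and its application in signal processing*, J. Global Optim., 26 (2003), pp. 419–433.

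[8] L. Qi, Z. Wan, and Y.-F. Yang, *Global minimization of normal quartic polynomials based on global descent directions*, SIAM J. Optim., 15 (2004), pp. 275–302.

[9] E. Shustin, *Critical points of real polynomials, subdivisions of Newton polyhedra and topology of real algebraic hypersurfaces*, Amer. Math. Soc. Transl., 173 (1996), pp. 203–223.

[10] O. Viro, *Patchworking real algebraic varieties*, arXiv:math/0611382, 2006.
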